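# ALMOST ALL OF EVERY CONCEPT IS LEARNABLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Few classes of concepts are known to be learnable in polynomial time under all distributions, and cryptography indicates that the class of small circuits is not one of them. This suggests that a typical computable concept is far from anything learnable. We show that it is not. We construct one class, learnable from positive examples with no false positives, that contains for every small circuit and every distribution a subconcept missing only a fraction $\varepsilon$ of the positive examples. The learning time is polynomial in $1/\varepsilon$. Even when the labels are arbitrary, the class can be learnt from statistical queries with error about $1/\varepsilon$ times that of its best member, and this factor is optimal. For every $q$ we also construct a class such that all Boolean functions of $q-1$ members are learnable in this robust sense, while the unions of $q$ members include every small circuit. In particular, statistical query learnability is not closed under union, intersection or exclusive or.

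## 1. INTRODUCTION

Valiant [23] proposed polynomial time learnability as a way of finding out how much knowledge can be acquired without programming. He exhibited three learnable classes of Boolean expressions and gave cryptographic evidence that general circuits do not form a fourth. He suggested that, if learnable classes are as restricted as they seemed, a complicated concept would have to be taught in many small steps, and that the theory should tell us how large one step can be.

We study this question in the following form. A class of concepts is fixed, and it must be learnable under every distribution. How large a part of an arbitrary circuit can a single member of the class capture?

The answer is nearly all of it. For each bound on circuit size, each $\varepsilon>0$ and each constant $\gamma>0$ we construct a class with the following three properties (Theorem A).

(A) For every circuit $f$ within the bound and every distribution on its positive examples, some member of the class implies $f$ and accepts a fraction at least $1-\varepsilon$ of those examples.

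(B) The class is learnable under every distribution from positive examples alone, with no false positives, in time polynomial in $1/\varepsilon$ and the other parameters.

(C) When the labels are arbitrary, a polynomial time learner that sees only approximate averages achieves error at most $(1+\gamma)/\varepsilon$ times that of the best member, plus any desired inverse polynomial.

The factor in (C) cannot be lowered to $(1-\gamma)/\varepsilon$ for any class with property (A) (Theorem C). This holds unconditionally for learners that use averages. It holds for all polynomial time learners unless circuits are themselves learnable. The size of a step is thus governed by the robustness that is demanded. If the learner must come within a factor $c>1$ of the least possible error, the threshold for the fraction of every circuit that can be captured is exactly $1-1/c$.

The second result concerns combining steps. For every $q\ge2$ we construct a class such that every small circuit is a disjoint union of $q$ members, although arbitrary Boolean functions of $j<q$ members are learnable (Theorem B). The error factor for $j$ members is $q/(q-j)$, again optimal up to $1\pm\gamma$. Robust learnability can therefore survive any prescribed number of combinations and fail completely at the next.

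If one distribution is fixed in advance, approximation is easy, since the program for $f$ can be written on a region of small probability. But a learnable class must also cope with a distribution that is chosen after the concept and avoids that region. We therefore let the absence of examples carry the information. Each program is assigned a hole, which is a set of vectors removed from its concept. We arrange that any distribution without heavy points gives every hole nearly its fair share of probability, with polynomially many exceptions, and that the exceptions can be listed in polynomial time. The positive examples of a concept give its own hole probability zero, so its program is on the list.

Several lines of earlier work are relevant. Rivest and Sloan [19] teach a circuit with one lesson for each gate. Placing an encoding of the target in the data is an old idea, used for example by Decatur, Goldreich and Ron [7]. The closest result is that of Medvedev et al. [16], who make every circuit learnable by choosing a training distribution that encodes it. Here we have no control over the distribution. Hanneke et al. [10] characterize learnability from positive examples and membership queries when computation is not charged.

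Kearns, Li and Valiant [13] prove closure under union or intersection when one of the two classes is learnable from examples of the appropriate single sign. Bun and Juvekar [5] show that intersection can increase exponentially the dimension needed for a linear representation. Such bounds do not give statistical query lower bounds, as Patel [18] has shown. We know of no earlier learnable class with property (A), and of no earlier proof that closure fails for distribution-free statistical query learning.

Our construction follows the plan of the two-source extractors of Chattopadhyay and Zuckerman [6], as refined by Ben-Aroya, Doron and Ta-Shma [2] and Li [15]. That plan ends with a majority vote, whose use under bounded independence goes back to Viola [24]. The view of extractors as codes is due to Ta-Shma and Zuckerman [22]. What we add is a decoder for such a two-source construction that needs only polynomially many approximate averages, together with the learning procedures built on it.

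## 2. LEARNING PROTOCOLS

There are $t$ Boolean variables. A *vector* is an element of $\{0,1\}^t$, so all vectors are total in the sense of [23]. A *concept* is a Boolean function of vectors, which we identify with the set it accepts. A circuit of size $s$ has at most $s$ gates, each an arbitrary function of two inputs.

We encode circuits of size $s$ by *keys* $w\in\{0,1\}^k$, where $k\ge\max(t,2)$ is polynomial in $t$ and $s$. The function with key $w$ is $f_w$. Malformed keys denote the constant zero.

We consider three sources of information. For the first, $D$ is an arbitrary distribution on the vectors accepted by the target. For the other two, $\mu$ is an arbitrary distribution on pairs $(x,y)$ consisting of a vector and a label in $\{0,1\}$.

(i) EXAMPLES returns a vector drawn from $D$.

(ii) SAMPLE returns a pair drawn from $\mu$.

(iii) STAT takes a circuit for a function $\varphi(x,y)\in[-1,1]$ and a tolerance $\tau$. It returns some number within $\tau$ of $\mathbb E_\mu\varphi$, at a charge of $1/\tau$ steps.

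STAT is the statistical query oracle of Kearns [12]. It can be simulated from SAMPLE with polynomial overhead. None of our learners uses membership queries.

## 3. LEARNABILITY

Classes are indexed by $t$, $s$ and sometimes $\varepsilon$. A learner is a single algorithm that receives these parameters and an accuracy parameter $h>1$, and outputs a circuit $g$. We do not require $g$ to lie in the class. "Polynomial" means polynomial in $t,s,h$ and, where present, $1/\varepsilon$. The degree may depend on quantities declared to be fixed. A class is *explicit* if its members have names of polynomial length from which one algorithm evaluates them in polynomial time.

A class $X$ is *learnable with one-sided error* if a polynomial time learner using EXAMPLES has the following guarantee for every $f\in X$ and every $D$. With probability at least $1-1/h$, its output satisfies $g\subseteq f$ and $D(g)\ge1-1/h$.

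Write $\mathrm{err}(g)=\Pr_\mu[g(x)\ne y]$. The class is *learnable with ratio* $c$, from SAMPLE or from STAT, if for every $\mu$ a polynomial time learner achieves, with probability at least $1-1/h$,

$$\mathrm{err}(g)\le c\cdot\min_{f\in X}\mathrm{err}(f)+1/h .$$

Ratio 1 is agnostic learning [14]. We say simply *learnable* if the guarantee is required only when the minimum is zero. From SAMPLE this is the usual distribution-free notion. From STAT it also gives tolerance of random classification noise [12].

Finally, $X$ *covers all but* $\varepsilon$ of a concept $f$ if for every distribution $D$ on $f$ there is a $g\in X$ with $g\subseteq f$ and $D(g)\ge1-\varepsilon$.

## 4. A DECODING PROCEDURE

This section contains the one construction on which the positive results depend. It makes no reference to learning. Call a distribution $P$ on vectors *$M$-diffuse* if it gives no vector probability more than $1/M$.

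PROPOSITION: *Fix an integer $r\ge1$. There is a constant $c_0$ such that for all $k\ge\max(t,2)$ and all $N=2^a\ge k^{c_0}$, with $a$ an integer, one can construct*

- *functions $\xi_1,\dots,\xi_N:\{0,1\}^k\times\{0,1\}^t\to\{0,1\}^a$,*
- *integers $M$ and $K$, and a family of tests $\varphi:\{0,1\}^t\to\{-1,1\}$,*
- *a deterministic procedure* DECODE, *which takes one number for each test and returns a list of keys.*

*The numbers $M$ and $K$, the number of tests and all running times are polynomial in $N$.*

*Suppose that $P$ is $M$-diffuse and that the number supplied for each test $\varphi$ is within $1/K$ of $\mathbb E_P\varphi$. Then for every key $w$ omitted from the list there is a set of at least $N-N^{1/3}$ "good" indices such that*

$$\Big|\,\mathbb E_{x\sim P}\,(-1)^{\sum_{i\in I}u_i\cdot\xi_i(w,x)}\Big|\le N^{-r}\tag{1}$$

*for every nonempty set $I$ of at most $r$ good indices and all nonzero $u_i\in\{0,1\}^a$.*

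Proof. Distances are statistical distances, logarithms are binary, and $U$ denotes an independent uniform string. A variable has min-entropy at least $\kappa$ if no value has probability above $2^{-\kappa}$. We use three published results. In each, the functions are computable in polynomial time.

(a) (Guruswami, Umans and Vadhan [9], Theorem 1.5.) There is a constant $c_1\ge1$ such that for $n\ge2d$ and $0<\eta<1/2$ there is a function $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^l\to\{0,1\}^d$, with $l\le c_1\log(n/\eta)$, for which $\mathrm{Ext}(V,U)$ is within $\eta$ of uniform whenever $V$ has min-entropy at least $2d$.

(b) (Barak et al. [1]; Zuckerman [25].) For every constant $0<\beta\le1/16$ there is a constant $B$ such that for all large $a$ there are maps $\Gamma_1,\dots,\Gamma_B:\{0,1\}^a\to\{0,1\}^m$, with $m=\Omega(a)$ and $m\le a$, having this property. If $V$ has min-entropy at least $a/3$, then $(\Gamma_1(V),\dots,\Gamma_B(V))$ is within $1/4$ of a mixture of distributions, each having a coordinate of min-entropy at least $(1-\beta)m$.

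(c) (Li [15], Theorem 1.11.) There are constants $C,\alpha>0$ such that for large $n$ and $C\log n\le\kappa\le n$ there is a function $\mathrm{nm}$ of two $n$-bit strings, with at least $\alpha\kappa$ output bits, having this property. Let $Y$ and $V$ be independent, of min-entropies at least $3n/4$ and $\kappa$. Let $F$ and $G$ map $n$-bit strings to $n$-bit strings, where $F$ has no fixed point. Then

$$\big(\mathrm{nm}(Y,V),\ \mathrm{nm}(F(Y),G(V))\big)\ \text{ is within }2^{-\alpha\kappa}\text{ of }\ \big(U,\ \mathrm{nm}(F(Y),G(V))\big).$$

This remains true if the output is truncated. A short second argument is padded with zeros.

Put $\beta=1/(16c_1)$, take $B$ and $m$ from (b), and set

$$J=2^m,\qquad \rho=rB,\qquad \lambda=(r+1)a,\qquad K=2^\lambda .$$

We choose $c_0$ last, so that $J\ge k^8$ and $a$ exceeds every constant required below. The proof has three steps. We construct features of the vector, then a code by which a key selects features, and then we combine the two.

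*The features.* Put $b_\rho=2\lambda$ and $b_{i-1}=\lceil3/\alpha\rceil b_i$ for $1\le i\le\rho$. Put $n_0=2(b_0+7\lambda)$, and for $1\le i\le\rho$ put

$$R_i=(\rho+1)(\lambda+b_0+n_0+\dots+n_{i-1}),\qquad n_i=8(R_i+3\lambda).$$

All these numbers are $\Theta(\lambda)$, and $n_i\ge16b_0$ for $i\ge1$. Let $\mathrm{nm}_i$ be the function of (c) with $n=n_i$ and $\kappa=b_{i-1}$, truncated to $b_i$ bits. Its error is at most $2^{-3b_i}$.

A feature is named by a *tag* $e\in\{0,1\}^\lambda$ and a *seed* $z=(z_0,\dots,z_\rho)$. Here $z_0$ has $n_0$ bits, and $z_i$ has $n_i-\lambda$ bits for $i\ge1$. Let $d=\Theta(\lambda)$ be the total length of $z$.

Read $z_0$ as two elements $\zeta,\zeta'$ of the field of size $2^{b_0}K^7$, and read the vector $x$ as a polynomial of degree less than $t$ with coefficients 0 and 1. Let $V_0$ be the first $b_0$ bits of $\zeta'\cdot x(\zeta)$, and let

$$V_i=\mathrm{nm}_i\big((e,z_i),V_{i-1}\big)\qquad(1\le i\le\rho).$$

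The feature $\psi_{e,z}(x)$ is the first $a$ bits of $V_\rho$.

A test is specified by a *leading* triple $(e,z,u)$ with $u\neq0$, and $\rho$ further triples $(e^j,z^j,u^j)$ with every $e^j\ne e$. The strings $u$ and $u^j$ have $a$ bits, and the $u^j$ may be zero. The test is

$$\varphi(x)=(-1)^{\,u\cdot\psi_{e,z}(x)+\sum_{j}u^j\cdot\psi_{e^j,z^j}(x)} .$$

There are $2^{O(\lambda)}$ tests. Put $M=2^{b_0}K^6$.

Claim 1: Let $V,V'$ be jointly distributed strings of $b_{i-1}$ bits, with $V$ uniform. Call $y\in\{0,1\}^{n_i}$ *exceptional* if for some $y'\ne y$ the pair $(\mathrm{nm}_i(y,V),\mathrm{nm}_i(y',V'))$ is at distance more than $2^{-b_i}$ from $(U,\mathrm{nm}_i(y',V'))$. Then fewer than $2^{7n_i/8}$ strings are exceptional.

Proof. For each exceptional $y$, some one of the $2^{2b_i}$ values of the pair is more probable under the first distribution than under the second by more than $2^{-3b_i}$. If the claim fails, the same value serves for at least $2^{7n_i/8-2b_i}\ge2^{3n_i/4}$ strings $y$. Let $Y$ be uniform on these strings, independently of $(V,V')$, and extend $y\mapsto y'$ to a map $F$ without fixed points. Write $V'=G(V)$, where $G$ is a random function independent of $V$ and $Y$. For each fixed $G$, result (c) bounds the excess probability of the chosen value by $2^{-3b_i}$. Averaging over $G$ gives a contradiction. □

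The next claim is a form of non-malleability against several tamperings, which Li [15] also obtains. We derive the form we need from (c).

Claim 2: If $P$ is $M$-diffuse, then at most a fraction $1/K$ of the seeds lead a test $\varphi$ with $|\mathbb E_P\varphi|>1/K$.

Proof. Let $x$ be drawn from $P$. We discard a small set of values for each part of the seed.

Two distinct vectors give the same $V_0$ for at most a fraction $2^{-b_0}+t/(2^{b_0}K^7)$ of the values of $z_0$. Since $t\le K$, the collision probability of $V_0$, averaged over $z_0$, is at most $2^{-b_0}(1+2K^{-6})$. By the Cauchy–Schwarz inequality, the mean square distance of $V_0$ from uniform is at most $K^{-6}$. Discard $z_0$ if this distance exceeds $K^{-2}$. At most a fraction $K^{-2}$ is discarded.

Given the tags and seeds of a test, let $V_i$ be the intermediate values for the leading feature and $V_i^j$ those for the $j$-th further feature. Put $T_i=(V_1^1,V_2^2,\dots,V_i^i)$, with $T_0$ empty. A *context* for stage $i\ge1$ consists of all $\rho+1$ tags, parts $0,\dots,i-1$ of all $\rho+1$ seeds, and a value of $T_{i-1}$ having positive probability. There are at most $2^{R_i}$ contexts.

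Each context determines a conditional joint distribution of $(V_{i-1},V^i_{i-1})$. For each context fix a uniform variable $\tilde V$, jointly distributed with this pair, such that $\Pr[\tilde V\ne V_{i-1}]$ equals the conditional distance of $V_{i-1}$ from uniform. Discard $z_i$ if, for some tag $e$ and some context, $(e,z_i)$ is exceptional for $(\tilde V,V^i_{i-1})$. By Claim 1 the discarded fraction is at most

$$2^{R_i}\cdot2^{7n_i/8}\big/2^{n_i-\lambda}=K^{-2}.$$

Altogether a fraction at most $(\rho+1)K^{-2}\le1/K$ of the seeds have a discarded part.

Consider a test whose leading seed has no discarded part. We show by induction that $(V_i,T_i)$ is within $(i+1)K^{-2}$ of $(U,T_i)$. This holds for $i=0$. For the inductive step, condition on $T_{i-1}$ and replace $V_{i-1}$ by $\tilde V$. On average this changes $V_i$ with probability at most $iK^{-2}$, and it does not change $V_i^i$. The string $(e,z_i)$ is not exceptional, and it differs from $(e^i,z^i_i)$ because the tags differ. So after the replacement $(V_i,V_i^i)$ is within $2^{-b_i}\le K^{-2}$ of $(U,V^i_i)$. This completes the induction.

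With the tags and seeds fixed, the $j$-th further feature is a function of $V_j^j$, and hence of $T_\rho$. Since $u\ne0$, it follows that $|\mathbb E_P\varphi|\le2(\rho+1)K^{-2}\le1/K$. □

*The code.* We use the code of Parvaresh and Vardy [17], with an interpolation argument as in [9], followed by the extractor (a).

Claim 3: There is a polynomial time map from keys $w$ to sequences of seeds $z(w,j)$, for $j\in\{0,1\}^m$, with the following property. Given a set $Z$ containing at most a fraction $1/J$ of the seeds, one can compute in time polynomial in $N$ a list that includes every key $w$ having $z(w,j)\in Z$ for more than $J^{1-\beta}/4$ positions $j$.

Proof. Let $\mathbb F$ be the field of size $2^{\lfloor m/2\rfloor}$, let $p=2^{\lfloor m/4\rfloor}$, and let $\nu$ be least such that $p^\nu>2^{2d}$. Since $d=O(m)$, the number $\nu$ is bounded by a constant. Choose an irreducible $\pi\in\mathbb F[Y]$ of degree $k$. Read $w$ as a polynomial of degree less than $k$ with coefficients 0 and 1, and put $w_i=w^{p^i}\bmod\pi$. The *symbol* of $w$ at $\zeta\in\mathbb F$ is

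$$S_\zeta(w)=(w_0(\zeta),\dots,w_{\nu-1}(\zeta))\in\mathbb F^\nu .$$

Symbols have at least $2d$ bits. Apply (a) to symbols, with output length $d$ and error $J^{-2\beta}$. The second argument of Ext then has at most $m/8+O(\log m)\le m/2$ bits. Split a position $j$ into $\zeta\in\mathbb F$ and a string $v$ of $\lceil m/2\rceil$ bits. Define $z(w,j)=\mathrm{Ext}(S_\zeta(w),v)$, ignoring surplus bits of $v$.

Given $Z$, find by enumeration the set $T$ of symbols $S$ with

$$\Pr_v[\mathrm{Ext}(S,v)\in Z]>J^{-1}+J^{-2\beta}.$$

We have $|T|<2^{2d}$, since otherwise the uniform distribution on $T$ would violate (a). As $|T|<p^\nu$, linear algebra yields a nonzero polynomial $Q$ in $\nu$ variables, of degree less than $p$ in each, that vanishes on $T$. The univariate polynomial

$$Q^*(\omega)=Q(\omega,\omega^p,\dots,\omega^{p^{\nu-1}})$$

is nonzero and has degree less than $p^\nu$. Output those of its roots in the field $\mathbb F[Y]/(\pi)$ that are keys. In characteristic two, irreducible polynomials and roots can be found in deterministic polynomial time [3,21].

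Suppose that $S_\zeta(w)\in T$ for at least $kp\nu$ values of $\zeta$. Then $Q(w_0(Y),\dots,w_{\nu-1}(Y))$, whose degree is less than $kp\nu$, is identically zero. Reducing modulo $\pi$ gives $Q^*(w)=0$, so $w$ is listed. For an unlisted key, therefore, the fraction of positions with $z(w,j)\in Z$ is at most

$$\frac{kp\nu}{|\mathbb F|}+J^{-1}+J^{-2\beta}\le2\nu J^{-1/8}+2J^{-2\beta}\le J^{-\beta}/4 .\qquad\square$$

*The combination.* Identify the indices $1,\dots,N$ with $\{0,1\}^a$. Give the $NB\le K$ pairs $(i,b)$, where $1\le b\le B$, distinct tags $e(i,b)$. Define

$$\xi_i(w,x)=\bigoplus_{b=1}^{B}\psi_{e(i,b),\,z(w,\Gamma_b(i))}(x).$$

DECODE forms the set $Z$ of seeds that lead some test whose supplied number exceeds $2/K$ in absolute value. If $Z$ contains more than a fraction $1/J$ of the seeds it returns the empty list. Otherwise it returns the list of Claim 3. Under the hypotheses of the Proposition the second case occurs, by Claim 2 and $K\ge J$.

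Let $w$ be omitted and let $W=\{j:z(w,j)\in Z\}$, so that $|W|\le J^{1-\beta}/4$. Call $i$ good if $\Gamma_b(i)\notin W$ for some $b$. Suppose that at least $N^{1/3}$ indices were not good, and let $V$ be uniform on them. All the $\Gamma_b(V)$ lie in $W$ with probability 1, whereas (b) bounds this probability by $1/4+1/4$. Hence fewer than $N^{1/3}$ indices are not good.

Finally, the exponent in (1) involves at most $rB=\rho$ features, with distinct tags and nonzero coefficients. At least one of them has its seed outside $Z$. Make that feature the leading one and pad with zero coefficients. The result is a test whose supplied number is at most $2/K$ in absolute value. Its true mean is therefore at most $3/K\le N^{-r}$ in absolute value. □

We shall say that $w$ *escapes* an $M$-diffuse distribution $P$ if DECODE omits $w$ for some choice of numbers within $1/K$ of the means $\mathbb E_P\varphi$.

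## 5. APPROXIMATING ALL CIRCUITS

THEOREM A: *Fix $0<\gamma\le1$. For all $t,s$ and $0<\varepsilon<1$ there is an explicit class $X$ such that*

*(i) $X$ covers all but $\varepsilon$ of every circuit of size $s$,*

*(ii) $X$ is learnable with one-sided error from* EXAMPLES, *and*

*(iii) $X$ is learnable from* STAT *with ratio $(1+\gamma)/\varepsilon$.*

*Both learners run in time polynomial in $t$, $s$, $1/\varepsilon$ and $h$.*

We first give the deduction procedures, in a form that will also serve in Section 6. Fix an instance of the Proposition with $N$ polynomial. Consider an explicit class with members $g_{w,\sigma}$, where $w$ is a key and $\sigma$ ranges over a given set of polynomial size. Call the class *$\theta$-thin* if $P(g_{w,\sigma})\le\theta$ for every $\sigma$ whenever $P$ is $M$-diffuse and $w$ escapes $P$. Write $X^{[j]}$ for the class of all concepts $\Phi(g_1,\dots,g_j)$, where $\Phi$ is any Boolean function and $g_1,\dots,g_j\in X$.

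LEMMA 1: *Let $X$ be $\theta$-thin, with $\theta<1$. Then $X$ is learnable with one-sided error. Also, for each fixed $j\ge1$ with $j\theta<1$, the class $X^{[j]}$ is learnable from* STAT *with ratio $1/(1-j\theta)$.*

Proof. The first learner keeps a set $S$ of vectors and a hypothesis $g$, both initially empty. It repeats the following block.

```
begin  x := EXAMPLES;
       if g(x) = 0 then
          if |S| < M then
          begin  add x to S;  g := S;
                 if |S| = M then
                 begin  run DECODE on the means of the tests over S;
                        g := the product of all members of X that
                             have listed keys and accept all of S
                 end
          end
          else delete from g every factor that rejects x
end
```

When $|S|=M$, the uniform distribution on $S$ is $M$-diffuse and gives the target probability $1>\theta$. The key of the target is therefore listed. The target becomes a factor of $g$ and is never deleted, so $g$ implies the target at all times.

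The set accepted by $g$ never shrinks. Each rejected example either enlarges $S$ or deletes a factor, so the number of rejections is less than some polynomial $n$. Run the block $\lceil2h(n+\ln h)\rceil$ times. If the final hypothesis rejects more than $1/h$ of $D$, then every call had conditional probability more than $1/h$ of rejection, and yet fewer than $n$ rejections occurred. By the bound on Bernoulli trials in Section 4 of [23], this has probability at most $1/h$.

For the second learner put $\delta=1/((2^j+3)h)$. It begins by finding a set $H$ that contains every vector of probability at least $\delta/M$. It does so by extending prefixes one bit at a time, estimating their probabilities to within $\delta/(3M)$, and keeping those whose estimates are at least $2\delta/(3M)$. At most $3M/\delta$ prefixes survive at each length.

For each $v\in H$ it estimates $\mu(v,1)-\mu(v,0)$ to within $\delta/|H|$ and records the label indicated by the sign. On $H$, the error of this table exceeds that of any concept by at most $\delta$.

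For an event $R$ on labelled vectors that implies $x\notin H$, let $P_R$ be the distribution of $x$ conditioned on $R$. To *decode $R$*, estimate $\mu(R)$ and each $\mathbb E_\mu[\varphi\cdot1_R]$ to within $\delta/(4K)$ and give the quotients to DECODE, using zeros if the estimated denominator is not positive. If $\mu(R)\ge\delta$, then $P_R$ is $M$-diffuse and the quotients are within $1/K$ of its test means. In every case the list has polynomial length.

The learner starts with no keys and performs $j$ rounds. In each round it considers every tuple of fewer than $j$ members whose keys were collected in earlier rounds, including the empty tuple. For every assignment of values to the tuple and every label $y_0$, it decodes the event

$$x\notin H,\qquad\text{the tuple takes the assigned values at }x,\qquad y=y_0,$$

and collects all the listed keys. The *candidates* are the Boolean functions of at most $j$ members with collected keys, each overridden on $H$ by the table. The learner estimates their errors to within $\delta$ and outputs the one with the least estimate. Since $j$ is fixed, the time is polynomial.

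Let $g^*=\Phi(g_1,\dots,g_j)$ have least error in $X^{[j]}$. Write $\mathrm{err}'$ for the probability of making an error with $x\notin H$. We show that some function $g'$ of at most $j$ collected members satisfies

$$\mathrm{err}'(g')\le\frac{\mathrm{err}'(g^*)}{1-j\theta}+2^j\delta.\tag{2}$$

Call $g_i$ *known* once its key has been collected. If all become known, take $g'=g^*$. Otherwise there is a round that begins with fewer than $j$ of them known and makes no further one known. Obtain $g'$ from $g^*$ by replacing the members unknown in that round by zero.

The errors of $g'$ outside $H$ split into at most $2^j$ events $R$, one for each assignment of values to the known members. Each of these events was decoded in that round. Those with $\mu(R)<\delta$ contribute at most $2^j\delta$ in total.

If $\mu(R)\ge\delta$, the key of every unknown member escapes $P_R$. By thinness, all the unknown members are then zero on a fraction at least $1-j\theta$ of $R$. On that fraction $g^*$ agrees with $g'$, and so errs as well. Summing over these events gives (2).

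The table adds at most $\delta$, and the final selection at most $2\delta$. The output therefore has error at most $\mathrm{err}(g^*)/(1-j\theta)+1/h$. □

Large holes will be made from the following colouring.

LEMMA 2: *Fix $q\ge2$ and $\eta>0$. For a suitable instance of the Proposition, with $N$ polynomial in $k$, there are colourings $\chi_w:\{0,1\}^t\to\{1,\dots,q\}$, computable in polynomial time from $w$ and $x$, with the following property. If $P$ is $M$-diffuse and $w$ escapes $P$, then every colour has probability within $\eta$ of $1/q$ under $P$.*

Proof. By the method of moments, there is an $r$ such that any variable whose first $r$ moments are each within $1/r$ of the standard normal moments has a distribution function everywhere within $\eta/8$ of the normal one. Use this $r$ in the Proposition.

Divide the real line at fixed rational points into $q$ intervals, open on the left and closed on the right, each of normal probability within $\eta/2$ of $1/q$. Let $\tau_i(x)\in\{-1,1\}$ encode the first bit of $\xi_i(w,x)$. The colour $\chi_w(x)$ is the number of the interval containing

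$$S(x)=N^{-1/2}\sum_{i=1}^N\tau_i(x).$$

Suppose that $w$ escapes $P$, and let $S'$ be the same sum restricted to good indices. Then $|S-S'|\le N^{-1/6}$ always.

For $n\le r$, expand $\mathbb E_P(S')^n$ into products of signs. A product in which every index occurs an even number of times has mean 1. By (1), every other product has mean at most $N^{-r}$ in absolute value. The $n$-th moment is thus within $N^{n/2-r}\le N^{-r/2}$ of its value for independent fair signs. Since there are at least $N-N^{1/3}$ good indices, that value tends to the normal moment, uniformly in $P$ and $w$.

Once $N$ exceeds a suitable constant, the distribution function of $S'$ is therefore within $\eta/8$ of the normal one, and that of $S$ is within $\eta/4$. Each interval then has probability within $\eta$ of $1/q$. □

Proof of Theorem A. We construct holes $O_{w,\sigma}\subseteq\{0,1\}^t$, recognizable in polynomial time, with two properties.

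(H1) For each $w$, every vector lies in $O_{w,\sigma}$ for at most a fraction $\varepsilon$ of the values of $\sigma$.

(H2) If $P$ is $M$-diffuse and $w$ escapes $P$, then $P(O_{w,\sigma})\ge\varepsilon/(1+\gamma)$ for every $\sigma$.

Given these, let $X$ consist of the concepts

$$g_{w,\sigma}=f_w\setminus O_{w,\sigma}.$$

For any $D$ on $f_w$, property (H1) shows that the average of $D(g_{w,\sigma})$ over $\sigma$ is at least $1-\varepsilon$. This proves (i). By (H2) the class is $\theta$-thin with $\theta=1-\varepsilon/(1+\gamma)$. Parts (ii) and (iii) follow from Lemma 1 with $j=1$.

Suppose first that $\varepsilon\le\gamma/2$. Use the Proposition with $r=3$, and let $N=2^a$ be the least power of two that is at least $\max(k^{c_0},32/\varepsilon^3)$. For $\sigma\in\{0,1\}^a$ put

$$O_{w,\sigma}=\{x:\ \xi_i(w,x)=\sigma\text{ for some }i\le\varepsilon N\}.$$

A vector lies in at most $\varepsilon N$ of these $N$ sets, which is (H1).

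If $w$ escapes $P$, the number $n$ of good indices $i\le\varepsilon N$ satisfies $\varepsilon N-2N^{1/3}\le n\le\varepsilon N$. Apply Fourier inversion to (1). For a good $i$, the event $\xi_i=\sigma$ has probability at least $N^{-1}-N^{-3}$. For two distinct good indices, both events occur with probability at most $N^{-2}+N^{-3}$. The first two terms of inclusion and exclusion give

$$P(O_{w,\sigma})\ge n(N^{-1}-N^{-3})-\frac{n^2}{2}(N^{-2}+N^{-3})\ge\varepsilon-\frac{\varepsilon^2}{2}-4N^{-2/3}\ge\varepsilon-\varepsilon^2 .$$

This is at least $\varepsilon(1-\gamma/2)\ge\varepsilon/(1+\gamma)$, which is (H2).

Suppose now that $\varepsilon>\gamma/2$. Use Lemma 2 with $q=\lceil8/\gamma^2\rceil$ and $\eta=q^{-2}$. For $1\le\sigma\le q$, let $O_{w,\sigma}$ be the union of $\lfloor\varepsilon q\rfloor$ cyclically consecutive colour classes of $\chi_w$, beginning with colour $\sigma$. Each vector lies in exactly $\lfloor\varepsilon q\rfloor$ of the $q$ holes, which gives (H1). If $w$ escapes $P$, then

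$$P(O_{w,\sigma})\ge\lfloor\varepsilon q\rfloor(q^{-1}-q^{-2})\ge\varepsilon-\frac2q\ge\varepsilon-\frac{\gamma^2}{4}\ge\frac{\varepsilon}{1+\gamma}.\qquad\square$$

Note that a teacher does not have to know the distribution in order to choose a member. By (H1), a random $\sigma$ retains each positive vector with probability at least $1-\varepsilon$.

## 6. BOOLEAN COMBINATIONS

We now ask for exact representations, and allow several members to be combined. The members being combined may come from unrelated circuits. The learner is told neither their individual values nor the function that combines them.

THEOREM B: *Fix $q\ge2$ and $0<\gamma\le1$. For all $t$ and $s$ there is an explicit class $Y$ such that*

*(i) every circuit of size $s$ is the disjoint union of $q$ members of $Y$, and*

*(ii) for $1\le j<q$, the class $Y^{[j]}$ is learnable from* STAT *with ratio $(1+\gamma)\,q/(q-j)$.*

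Proof. Use Lemma 2 with $\eta=\gamma/(2q^2)$. Let $Y$ consist of the concepts

$$g_{w,\sigma}=f_w\cap\{x:\chi_w(x)=\sigma\}\qquad(1\le\sigma\le q).$$

For each $w$ these partition $f_w$, which proves (i). The class is $\theta$-thin with $\theta=1/q+\eta$. For $j<q$,

$$1-j\theta=\frac{q-j}{q}-j\eta\ \ge\ \frac{q-j}{q}\Big(1-\frac\gamma2\Big)\ \ge\ \frac{q-j}{(1+\gamma)q}.$$

Part (ii) now follows from Lemma 1. □

## 7. THE LIMIT ON ROBUSTNESS

It remains to show that the ratios obtained are the right ones. The argument is a quantitative form of the one by which Kearns, Schapire and Sellie [14] reduce the learning of disjunctive normal form to the agnostic learning of monomials.

THEOREM C: *Fix $0<\gamma<1$. Suppose that $X$ covers all but $\varepsilon$ of every concept in a class $F$, where $1/\varepsilon$ is polynomially bounded in $t$ and $s$. Let $1\le c\le(1-\gamma)/\varepsilon$.*

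*(i) If $X$ is learnable from* SAMPLE *with ratio $c$, then $F$ is learnable from* SAMPLE.

*(ii) If $F$ contains the parity functions, then $X$ is not learnable from* STAT *with ratio $c$.*

Proof. Let the labels be given by some $f\in F$, and let $p$ be the probability of the label 1. If $|p-1/2|\ge\gamma/8$, a constant hypothesis has error at most $1/2-\gamma/8$.

Otherwise, apply the covering property to the distribution conditioned on $f$. Some member of $X$ has error at most $\varepsilon p$. With $h\ge4/\gamma$, the learner for $X$ then achieves error at most

$$c\varepsilon p+\frac1h\le(1-\gamma)\Big(\frac12+\frac\gamma8\Big)+\frac\gamma4\le\frac12-\frac\gamma8 .$$

Testing its output and the two constants on fresh examples gives a learner for $F$ with constant advantage under every distribution. By Schapire's theorem [20], such a weak learner can be converted into a polynomial time learner of arbitrary accuracy. This proves (i).

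For (ii), take the uniform distribution and a nonconstant parity $f$, so that $p=1/2$. The same calculation would give a STAT learner with constant advantage on all such parities. This is impossible with polynomially many queries of inverse polynomial tolerance [4,12]. □

Circuits of size $s\ge t$ include the parities, and circuits are not learnable from SAMPLE if one-way functions exist [8,11]. So the ratio in Theorem A is optimal up to $1\pm\gamma$.

In Theorem B, the $j$ most probable of the $q$ parts of a circuit carry at least $j/q$ of its positive examples. Thus $Y^{[j]}$ covers all but $1-j/q$ of every circuit of size $s$, and each ratio $q/(q-j)$ is optimal in the same sense.

COROLLARY: *Let $q\ge2$.*

*(i) There is an explicit class for which the Boolean functions of $q-1$ members are learnable from* STAT, *while the unions of $q$ members are not. The same holds for intersections and for exclusive ors. No complexity assumption is needed.*

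*(ii) Suppose that circuits are not learnable from* SAMPLE. *For learning from* SAMPLE, *consider the assertion that whenever a class is learnable with ratio $c$, the unions of $q$ of its members are learnable. The assertion is true for every constant $1\le c<q/(q-1)$ and false for every constant $c>q/(q-1)$.*

Proof. For (i), take $Y$ from Theorem B with $s=t$. Its unions of $q$ members include the parities, which are not learnable from STAT. Those unions are disjoint, so they are also exclusive ors. For intersections, use the complements of the members of $Y$ and decompose the complement of each parity.

For (ii), any class covers all but $1-1/q$ of a union of $q$ of its members, by taking the most probable one. Theorem C(i) gives the first half. Theorem B with $j=1$ and small $\gamma$ gives the second. □

## 8. REMARKS

Valiant's protocol was designed so that a teacher could not dictate a program through the choice and order of examples. Our results show that the choice of concept is enough. A teacher who has a program for recognizing some kind of object, and who withholds its name from a suitably chosen small fraction of the instances, presents a concept that is learnable under every distribution. Polynomial time learnability therefore places almost no restriction on what a single concept can approximate. A restriction appears when the learner must compete with the best member on arbitrary labels, and Theorems A and C determine it.

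The fraction withheld cannot be smaller than every inverse polynomial while the learning time stays polynomial in $t$, $s$ and $h$, unless circuits are learnable. For constant $h$, a learner would then almost never meet a withheld example. It would learn the original circuit to constant accuracy, and [20] would apply.

The limitations should be stated plainly. The classes are artificial, and the polynomials have very large degree. Nothing here makes a familiar class, such as disjunctive normal form, learnable. The teacher must also possess the program, since an efficient teacher with only black box access to the concept would, together with the pupil, be a membership query learner.

Three questions remain. The first is whether the ratio exactly $1/\varepsilon$ can be attained. The second is whether the unions of $q-1$ members in Theorem B can be learnt in time polynomial in $q$. The third is whether a natural class, with a natural learner, can cover a substantial fraction of every circuit.
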